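\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rema}[Thm]{Remark}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\rec}{\hat\imath}

\title{Can a Best-of-Both-Worlds Algorithm Be Optimal\\ for Best-Arm Identification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
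\maketitle

\begin{abstract}
A best-of-both-worlds (BOBW) bandit algorithm has minimax pseudo-regret against adversaries and logarithmic pseudo-regret on stochastic instances. Zhan, Han and Zhang recently asked whether the standard example, $1/2$-Tsallis-INF, also identifies the best arm well. We determine how well a BOBW algorithm can do this. We give an anytime BOBW algorithm whose recommendation is, with probability $1-\delta$, correct at all times after $O(H(\log(1/\delta)+\Ent))$ rounds, where $H=\sum_i\Delta_i^{-2}$ and $\Ent$ is the gap entropy. Up to a universal constant, this matches a pure-exploration algorithm that is given the sorted gaps as lower bounds. More generally, for $\kappa\ge q\ge1$ and $d$ arms, our failure probability decays as $e^{-\kappa}(C\kappa H/t)^q$, with adversarial regret $O(\sqrt{\kappa dt})$ and stochastic regret $O(\sum_i(\kappa+q\log t)/\Delta_i)$. Both regret bounds have the optimal order for this level of reliability. We also show that $1/2$-Tsallis-INF misses this benchmark by polynomial factors, whatever recommendation rule is applied to its data. It can need $\Omega(H\sqrt d/\log d)$ rounds to reach a fixed confidence level, and no rule gives it a decay exponent above $2$ on all instances.
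\end{abstract}

\section{Introduction}

A bandit learner can be judged by the losses it suffers or by the arm it finally recommends. The first criterion is regret minimization (RM) \citep{lai1985}, and the second is best-arm identification (BAI) \citep{audibert2010}. For RM, there are algorithms that need not know whether the losses are stochastic or adversarial \citep{bubeck2012}. The best known of these best-of-both-worlds (BOBW) algorithms is $1/2$-Tsallis-INF, whose pseudo-regret has the optimal order in both regimes \citep{zimmert2021}.

\citet{zhan2026} asked whether such an algorithm also finds the best arm when the losses happen to be stochastic. They recommend the minimizer of the importance-weighted loss estimates of $1/2$-Tsallis-INF, run with learning rate $\alpha/\sqrt t$, $\alpha<1$. They bound its failure probability by $O((d^3\log^2d/(\Delta^4t))^q)$ for every $q<2-\alpha^2\mu_{i_*}/4$, where $\Delta$ is the smallest gap and $\mu_{i_*}$ is the best mean loss. They also show that the exponent of this rule cannot exceed $2$ when $\mu_{i_*}>0$.

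This guarantee starts after about $d^3/\Delta^4$ rounds. Dedicated BAI algorithms need only about $H=\sum_i\Delta_i^{-2}\le d/\Delta^2$ rounds, and their cost grows logarithmically in the inverse failure probability. The difference could come from the analysis, from the recommendation rule, from the sampling rule, or from the BOBW requirement itself. We show that a polynomial loss is built into the sampling rule, and that the BOBW requirement costs only a constant factor.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is an anytime BOBW algorithm that identifies the best arm with confidence $1-\delta$ after
\[
O\big(H(\log(1/\delta)+\Ent)\big)
\]
rounds, where $\Ent$ is the gap entropy of \citet{chen2016}. It knows neither the gaps nor the horizon, and its failure probability can be made to decay at any prescribed polynomial rate. To our knowledge, no published anytime algorithm attains this identification time, even without a regret requirement.

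Theorem~\ref{thm:lower} gives matching lower bounds. The identification time cannot be improved by an algorithm that ignores regret and is given the sorted gaps as lower bounds. Given the identification guarantee, neither regret bound can be improved, including in its dependence on the confidence level.

Theorem~\ref{thm:tsallis} shows that no processing of the data collected by $1/2$-Tsallis-INF achieves the same. At a fixed confidence level it can be slower by a factor of order $\sqrt d/\log d$. Moreover, the exponent $2$, which \citet{zhan2026} found for one recommendation rule, limits every rule.

\subsection{Related Works}

The last iterate of $1/2$-Tsallis-INF is studied by \citet{zhan2025}, and its two-armed scaling limit by \citet{riou2026}. The trade-off between RM and BAI goes back to \citet{bubeck2011}. For stochastic bandits with a known horizon, \citet{zhong2021} give a UCB-type algorithm that can be tuned towards either goal; it has no adversarial guarantee. \citet{abbasi2018} ask for \emph{identification} in both worlds, and show that this can raise the stochastic complexity by a factor polynomial in $d$. Our result shows that asking for low \emph{regret} in both worlds has no such price.

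For fixed-budget and anytime BAI, the standard bounds carry a factor $\log d$ \citep{audibert2010,karnin2013,zhao2023,komiyama2025}. That factor is unavoidable when the failure probability must decay exponentially \citep{carpentier2016}. Our bound escapes it because the confidence level is an input and the later decay is polynomial. For fixed confidence, the gap-entropy conjecture of \citet{chen2016} was nearly proved by \citet{chen2017} and recently settled by \citet{aronow2026} and \citet{yao2026}. There a single algorithm needs an additional term $\Delta^{-2}\log\log(1/\Delta)$. Our guarantee is unverifiable in the sense of \citet{katz2020} and has no such term. The general conversion from fixed confidence to fixed budget of \citet{balagopalan2026} loses logarithmic factors.

Several of our ingredients have precedents. Allocating failure probability in proportion to the work done at each accuracy is due to \citet{chen2017}. Confidence widths that depend on the pull counts of other arms appear in \citet{lattimore2016}. Monitoring an aggressive learner and falling back on a safe one is the idea behind \citet{bubeck2012} and \citet{auer2016}; related reductions are given by \citet{sani2014} and \citet{dann2023}.

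\paragraph{Organization}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:construct} builds the algorithm. Sections~\ref{sec:skupper} and~\ref{sec:sklower} outline the proofs, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Problem Setting and Notation}

There are $d\ge2$ arms. In round $t$ the environment chooses $\ell_t\in[0,1]^d$, and the learner plays an arm $I_t$ and sees $\ell_{t,I_t}$. The pseudo-regret is
\[
\Reg_t=\max_i\E\sum_{s\le t}(\ell_{s,I_s}-\ell_{s,i}).
\]
An adversary may choose $\ell_t$ as a randomized function of the past. In a \emph{stochastic instance}, the vectors $\ell_t$ are i.i.d.\ with mean $\mu$, and $\mu$ has a unique minimizer $i_*$. We write $\Delta_i=\mu_i-\mu_{i_*}$ and $\Delta=\min_{i\ne i_*}\Delta_i$.

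A \emph{recommendation rule} outputs an arm $\rec_t$ as an arbitrary, possibly randomized, function of the first $t$ rounds. Its failure probability is $\Err_t=\P(\rec_t\ne i_*)$. The complexity of an instance is described by
\[
H=\sum_{i\ne i_*}\Delta_i^{-2},\qquad
H_s=\sum_{i:\,2^{-s-1}<\Delta_i\le2^{-s}}\Delta_i^{-2},\qquad
\Ent=\sum_{s\ge0:\,H_s>0}\frac{H_s}{H}\log\frac{H}{H_s}.
\]
Note that $H\ge1$ and $0\le\Ent\le\log d$.

\textbf{Notation}\quad
$N_i(t)$ is the number of pulls of arm $i$ in the first $t$ rounds, $\log^+x=\max\{0,\log x\}$, and $\kl$ is the Bernoulli relative entropy. The constants $c,C>0$ may change between occurrences. They are universal unless stated otherwise.

\subsection{FTRL Policy}

For $\alpha>0$, the $1/2$-Tsallis-INF algorithm draws $I_t$ from
\[
p_t=\argmin_{p}\Big\{\frac{\alpha}{\sqrt t}\agp{p,\hat L_t}-4\sum_i\sqrt{p_i}\Big\},
\qquad
\hat L_t=\sum_{s<t}\hat\ell_s,\qquad
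\hat\ell_{s,i}=\frac{\ell_{s,i}\1\{I_s=i\}}{p_{s,i}},
\]
where $p$ ranges over the simplex. Put $a=\alpha^2/4$. The optimality conditions give a number $\lambda_t<\min_i\hat L_{t,i}$ such that, with $Z_{t,i}=\hat L_{t,i}-\lambda_t$,
\begin{equation}\label{eq:p}
p_{t,i}=\frac{t}{aZ_{t,i}^2},
\qquad\text{and so}\qquad
p_{t,i}^{-1/2}-p_{t,j}^{-1/2}=\sqrt{a/t}\,(\hat L_{t,i}-\hat L_{t,j}).
\end{equation}
We use the following known guarantee.

\begin{Lem}[{\citealp[Theorem~1]{zimmert2021}}]\label{lem:zs}
For $\alpha=2$ and all $t$, $1/2$-Tsallis-INF has $\Reg_t\le C\sqrt{dt}$ against every adversary, and $\Reg_t\le C\sum_{i\ne i_*}\log(et)/\Delta_i$ on every stochastic instance.
\end{Lem}

\section{Main Results}\label{sec:main}

\subsection{Upper Bound}

Our algorithm is defined in Section~\ref{sec:construct}. Its inputs are a confidence parameter $\kappa$ and a decay exponent $q$.

\begin{Thm}\label{thm:main}
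There is a universal constant $C$ such that, for all $\kappa\ge q\ge1$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[(1)]
\item Against every adversary and for all $t$, $\Reg_t\le C\sqrt{\kappa dt}$.
\item On every stochastic instance and for all $t$,
\[
\Reg_t\le C\sum_{i\ne i_*}\frac{\kappa+q\log t}{\Delta_i}.
\]
\item On every stochastic instance and for all $t\ge CH(\kappa+q\Ent)$,
\[
\Err_t\le\P(\rec_s\ne i_*\text{ for some }s\ge t)\le e^{-\kappa}\Big(\frac{C\kappa H}{t}\Big)^q.
\]
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:main}. Taking $q=1$ and $\kappa=\log(1/\delta)$ gives the identification time $O(H(\log(1/\delta)+\Ent))$. With this choice, $\delta$ does not affect the coefficient of $\log t$ in the stochastic regret. Taking $\kappa=q$ to be any constant gives the regret orders of $1/2$-Tsallis-INF together with a failure probability of order $(H/t)^q$.

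\subsection{Lower Bounds}

The next theorem applies to all algorithms. Call an instance \emph{standard} if its losses are Bernoulli, its best mean is $1/2$, and its gaps are at most $1/4$. For a standard instance $\nu$, let $\mathcal C(\nu)$ be the set of $d$-armed Bernoulli instances whose sorted gaps are coordinatewise at least those of $\nu$.

\begin{Thm}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold.
\begin{enumerate}[(1)]
\item Let $\nu$ be standard, with complexities $H$ and $\Ent$, and let $\delta\le1/10$. If an algorithm, which may depend on $\nu$, $\delta$ and $t$, has $\Err_t\le\delta$ throughout $\mathcal C(\nu)$, then
\[
t\ge cH(\log(1/\delta)+\Ent).
\]
\item Let $A\ge1$ and $\kappa\ge q\ge1$. Suppose that an algorithm has $\Err_t\le e^{-\kappa}(A\kappa H/t)^q$ on every Bernoulli instance whenever $t\ge AH(\kappa+q\Ent)$. Then on every standard instance,
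\[
\Reg_t\ge c\sum_{i\ne i_*}\frac{\kappa+q\log(t/(A\kappa H))}{\Delta_i}
\qquad\text{for }t\ge eAH(\kappa+q\log d).
\]
Moreover, for every $t\ge16eA\kappa d$, some standard instance has $\Reg_t\ge c\sqrt{\kappa dt/A}$.
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:lower}. Our last theorem shows that the sampling rule of $1/2$-Tsallis-INF has to be changed in order to obtain Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:tsallis}
Fix $\alpha>0$, and combine $1/2$-Tsallis-INF with any recommendation rule.
\begin{enumerate}[(1)]
\item There are $c_\alpha,d_\alpha>0$, depending only on $\alpha$, with the following property. For each $d\ge d_\alpha$ there are two stochastic instances with $H\le5d$ and $\Ent\le\log2$ such that, for every $t\le c_\alpha d^{3/2}/\log d$, at least one of them has $\Err_t\ge c_\alpha$.
\item Let $\nu,\nu'$ be Bernoulli instances with means in $(0,1)$ that differ in only one arm and have different best arms. Then, as $t\to\infty$,
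\[
\max\{\Err_t(\nu),\Err_t(\nu')\}\ge t^{-2-o(1)}.
\]
\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:tsallis}. On the instances in item~(1), Algorithm~\ref{alg:main} reaches any fixed confidence level in $O(d)$ rounds.

\begin{Rema}
The factor $\sqrt d$ in item~(1) is tight up to logarithms. For $\alpha=2$, Markov's inequality and Lemma~\ref{lem:zs} show that the most played arm has $\Err_t\le2\Reg_t/(\Delta t)\le C\sqrt d\,H\log(et)/t$. Here we used $\Delta^{-1}\le\sqrt H$ and $\sum_{i\ne i_*}\Delta_i^{-1}\le\sqrt{dH}$.
\end{Rema}

\section{Construction of the Algorithm}\label{sec:construct}

The algorithm has two components. A race identifies the best arm with little regret when the losses are stochastic. A gate limits what the race can cost when they are not.

\subsection{The Race}

Each arm $i$ has a \emph{record} $X_{i,1},X_{i,2},\dots$ of the losses collected for the race. Let $\bar X_i(n)$ be the mean of its first $n$ entries. Each arm also has a \emph{level}, and an arm at level $r$ has been measured to accuracy about $2^{-r}$. A step of the race moves the arm with the smallest lower confidence bound up by one level.

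\begin{algorithm}[htbp]
\caption{Race$(M)$}\label{alg:race}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $r_i=0$, $n_i=0$ and $U_i=-\infty$ for every arm; $m_r=0$ for every level $r\ge1$
\LOOP
\STATE choose $i\in\argmin_jU_j$, and set $r\leftarrow r_i+1$, $r_i\leftarrow r$, $m_r\leftarrow m_r+1$
\STATE set $L\leftarrow\kappa+q\log^+\big(M/(4^rm_r)\big)$ and $n_i\leftarrow\max\{n_i,\lceil4^rL\rceil\}$
\STATE request pulls of arm $i$ until its record has at least $n_i$ entries
\STATE set $U_i\leftarrow\bar X_i(n_i)-2^{-r}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Ties are broken by index. The counter $m_r$ is the number of arms that have entered level $r$. A level that many arms enter is expensive, so it is allowed a larger failure probability. This is the source of the entropy term.

We start a new race whenever the time doubles, but we keep the records. Each race reads them from the beginning and requests only the missing entries. Thus the decisions of one race do not bind the next, while the number of pulls of an arm is a maximum over the races instead of a sum.

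\subsection{The Gate}

A fair coin decides whether a round goes to the race or to $1/2$-Tsallis-INF. A counter $G$ adds the losses of the former and subtracts those of the latter. Its expectation equals the extra loss caused by the race, for every adversary. Its increments are bounded, so it does not suffer from the variance of importance weighting. We suspend the race when $G$ reaches the minimax scale.

\begin{algorithm}[htbp]
\caption{$1/2$-Tsallis-INF with a gated race}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $\kappa\ge q\ge1$
\STATE {\bfseries Initialize:} empty records, and one copy $\mathcal B$ of $1/2$-Tsallis-INF with $\alpha=2$
\FOR{$T=1,2,4,8,\dots$}
\STATE start Race$(T/\kappa)$ and set $G\leftarrow0$
\FOR{$t=T,\dots,2T-1$}
\STATE let $Q_t$ be the arm requested by the race, and $p_t$ the current distribution of $\mathcal B$
\STATE draw $J_t\sim p_t$ and an independent uniform sign $\sigma_t\in\{-1,+1\}$
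\STATE call the round \emph{open} if $G<250\sqrt{\kappa dT}$
\STATE if it is open and $\sigma_t=+1$, play $I_t=Q_t$ and append the loss to its record; else play $I_t=J_t$
\STATE if it is open, set $G\leftarrow G+\sigma_t\ell_{t,I_t}$
\STATE if $\sigma_t=-1$, advance $\mathcal B$ by one step with the observation $(I_t,\ell_{t,I_t})$
\ENDFOR
\STATE recommend an arm of highest level, until the next epoch ends
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the rounds $T,\dots,2T-1$ \emph{epoch $T$}. Steps of the race that need no new entry take no time, so a request is always pending. The learning rate of $\mathcal B$ follows its own step count.

\section{Proof Sketch of the Upper Bound}\label{sec:skupper}

The regret of Algorithm~\ref{alg:main} is at most twice that of $\mathcal B$ plus the expected sum of the counters $G$ over the epochs. This gives item~(1) of Theorem~\ref{thm:main}.

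For item~(3) we must break a circular dependence. The best arm is measured reliably only if few arms enter its level, and few arms advance only if the best arm is measured reliably. We fix deterministic bounds $w_r$ for the quantities $4^rm_r$, and define a good event from these bounds alone. An induction over the steps then shows that the bounds are respected (Lemma~\ref{lem:good}).

On this event only $i_*$ can pass a certain level $R_*$. It does so after $O(H(\kappa+q\Ent+q\log(T/(\kappa H))))$ requests, whose gaps sum to at most $220\sqrt{\kappa dT}$ (Lemma~\ref{lem:cost}). Hence the gate is very likely to stay open for long enough.

Item~(2) uses the same good events at all levels. They show that overestimating the best arm costs only $O(\sum_i1/\Delta_i)$ per epoch in expectation. The remaining pulls are paid for only once, because the records are shared.

\section{Proof Sketch of the Lower Bounds}\label{sec:sklower}

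Except for the entropy term, Theorem~\ref{thm:lower} follows from the usual change of measure that makes one suboptimal arm the best \citep{kaufmann2016,carpentier2016}. For the entropy term, we hide the best arm among arms with random gaps. Suppose that arms with gap about $2^{-r}$ receive $c_r4^r$ pulls. Then the best arm is abandoned at that scale with probability at least $e^{-O(1+c_r)}$. These events are nearly disjoint, which gives the Kraft-type inequality $\sum_re^{-Cc_r}\le C$. An inequality of this kind also underlies the fixed-confidence bound of \citet{chen2017}.

For Theorem~\ref{thm:tsallis}(1), take two good arms at distance $d^{-1/2}$ and $d-2$ clearly bad arms. A similar shape is hard in \citet{abbasi2018}. In the first $d/4$ rounds every importance weight is at least of order $d$. A few unlucky pulls therefore leave one good arm behind the other by almost $d$. The bad arms soon lose their weight, but this deficit persists. The trailing arm is then pulled only about $t^2/d^2$ times by round $t$, whereas about $d$ pulls are needed to compare the good arms.

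For item~(2) we use repeated jumps of the loss estimate, as \citet{zhan2026} do. We place the jumps in consecutive rounds, so that each one roughly squares the deficit. With probability $t^{-2-o(1)}$, an arm is then pulled only $O(\log\log t)$ times in $t$ rounds, which is too few for any rule.

\section{Concluding Remarks}\label{sec:conclusion}

One anytime algorithm can have minimax adversarial regret, logarithmic stochastic regret and the optimal identification time. $1/2$-Tsallis-INF is not such an algorithm under any recommendation rule. We have not optimized the constants, and two questions remain. First, $1/2$-Tsallis-INF also has refined guarantees in corrupted stochastic environments, which we have not proved for Algorithm~\ref{alg:main}. Second, our entropy lower bound uses the class $\mathcal C(\nu)$, and we do not know whether it holds for the permutations of $\nu$ alone.

\appendix

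\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of item (1)}

Condition on the past and on $\ell_s$. In an open round, both $\ell_{s,I_s}-\agp{p_s,\ell_s}$ and the increment of $G$ have mean $\frac12(\ell_{s,Q_s}-\agp{p_s,\ell_s})$. In any other round both have mean zero. Throughout epoch $T$ we have $G\le250\sqrt{\kappa dT}+1$. Summing over the epochs $T\le t$ gives
\begin{equation}\label{eq:gate}
\E\sum_{s\le t}\big(\ell_{s,I_s}-\agp{p_s,\ell_s}\big)\le C\sqrt{\kappa dt}.
\end{equation}
The sign $\sigma_s$ is independent of $(p_s,\ell_s,J_s)$. Hence, for every arm $i$,
\begin{equation}\label{eq:half}
\E\sum_{s\le t}\big(\agp{p_s,\ell_s}-\ell_{s,i}\big)
=2\,\E\sum_{s\le t}\1\{\sigma_s=-1\}(\ell_{s,J_s}-\ell_{s,i}).
\end{equation}
Given all the signs, $\mathcal B$ plays at most $t$ rounds against a randomized adaptive adversary, which simulates the rest of the algorithm. On a stochastic instance it sees i.i.d.\ losses. So \eq{eq:half} is at most twice the corresponding bound of Lemma~\ref{lem:zs}. Adding \eq{eq:gate} proves item~(1).

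\subsection{The good event}

From now on the instance is stochastic. We may generate each record in advance as an infinite i.i.d.\ sequence, whose entries are revealed when they are requested. The \emph{ideal race} of epoch $T$ is Race$(M)$, with $M=T/\kappa$, run forever on these sequences. The actual race is an initial part of the ideal one.

For $i\ne i_*$ and $r\ge0$ put $z_{i,r}=2^{r-2}\Delta_i$. Define the deterministic numbers
\[
u_r=\sum_{i\ne i_*}\min\{1,z_{i,r}^{-4}\},\qquad
w_r=4^r(1+2u_{r-1}),\qquad
L_r=\kappa+q\log^+(M/w_r),
\]
the last two for $r\ge1$. Let $P_r$ be the set of suboptimal arms that have moved from level $r$ to level $r+1$.

\begin{Lem}\label{lem:good}
For every integer $R\ge1$ there is an event $E_R$ with
\[
\P(E_R^c)\le2e^{-\kappa}\sum_{r=1}^R\min\{1,w_r/M\}^q
\]
on which the following hold throughout the ideal race:
\begin{enumerate}[(a)]
\item $U_{i_*}\le\mu_{i_*}+2^{-R}$;
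\item $\sum_{i\in P_r}\max\{1,z_{i,r}^2\}<2u_r$ for $0\le r\le R$.
\end{enumerate}
In particular, $4^rm_r\le w_r$ for $1\le r\le R$ on $E_R$.
\end{Lem}

\begin{proof}
Let
\[
Y_r=\sum_{i:\,z_{i,r}>1}z_{i,r}^2\,\1\big\{\bar X_i(n)\le\mu_i-\Delta_i/2\text{ for some }n\ge4^rL_r\big\}.
\]
Let $E_R$ be the event that, for all $1\le r\le R$,
\[
Y_r<u_r\qquad\text{and}\qquad\bar X_{i_*}(n)\le\mu_{i_*}+2^{-r}\ \text{ for all }n\ge4^rL_r.
\]
By Lemma~\ref{lem:conc}, the second condition fails with probability at most $e^{-2L_r}$, and the indicator of arm $i$ in $Y_r$ has mean at most $\exp(-8z_{i,r}^2L_r)$. For $z,L\ge1$ we have $z^2e^{-8z^2L}\le e^{-L}z^{-4}$. Thus $\E Y_r\le e^{-L_r}u_r$, and the first condition fails with probability at most $e^{-L_r}$. Since $e^{-L_r}=e^{-\kappa}\min\{1,w_r/M\}^q$, a union bound gives the estimate of $\P(E_R^c)$.

We prove (a) and (b) on $E_R$ by induction over the steps. Both hold initially. Part (b) always holds for $r=0$, since $z_{i,0}\le1$ and $u_0=d-1$. While (b) holds, for $1\le r\le R$ we have $m_r\le1+|P_{r-1}|\le4^{-r}w_r$. Consequently,
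\begin{equation}\label{eq:enough}
n_i\ge4^rL_r\quad\text{once arm $i$ has entered a level }1\le r\le R.
\end{equation}

Suppose that the next step moves $i_*$ to level $r$. The sets $P_0,P_1,\dots$ do not change, so (b) and \eq{eq:enough} still hold. If $r\le R$, the new value of $U_{i_*}$ is at most $\mu_{i_*}$. If $r>R$, then $n_{i_*}\ge4^RL_R$, and the new value is at most $\mu_{i_*}+2^{-R}$. So (a) is preserved.

Suppose instead that the step moves an arm $i\ne i_*$ out of level $r$. Only the case $1\le r\le R$ needs checking. The arm was chosen because $U_i\le U_{i_*}$, so (a) gives
\[
\bar X_i(n_i)\le\mu_{i_*}+2^{-R}+2^{-r}\le\mu_{i_*}+2^{1-r}.
\]
If $z_{i,r}>1$, the right-hand side is below $\mu_i-\Delta_i/2$. By \eq{eq:enough}, arm $i$ then contributes $z_{i,r}^2$ to $Y_r$. The same reasoning applied to all earlier members of $P_r$. There are at most $u_r$ suboptimal arms with $z_{i,r}\le1$. The sum in (b) is therefore at most $u_r+Y_r<2u_r$.
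\end{proof}

Let $R_*$ be the smallest $r$ with $u_r\le1/2$. It is finite, and $R_*\ge1$ because $u_0\ge1$. On $E_{R_*}$, part (b) forces $P_{R_*}=\varnothing$, so only $i_*$ can enter level $R_*+1$.

\begin{Lem}\label{lem:cost}
There are universal constants $C_1,C_2\ge2$ such that $\sum_{r\le R_*}w_r\le C_1H$ and the following holds. Suppose that $x:=M/H\ge C_1$. On $E_{R_*}$, consider all requests made in steps that enter a level $r\le R_*$. Their number is at most
\[
n_*:=C_2H(\kappa+q\Ent+q\log x),
\]
and the gaps of the requested arms sum to at most $220\sqrt{\kappa dT}$.
\end{Lem}

\begin{proof}
For $r\le R_*$ we have $u_{r-1}>1/2$, so $w_r\le4^{r+1}u_{r-1}$. If $2^{-s-1}<\Delta_i\le2^{-s}$, then for every $r$,
\[
4^r\min\{1,z_{i,r}^{-4}\}=16\Delta_i^{-2}\min\{z_{i,r}^2,z_{i,r}^{-2}\}\le C\Delta_i^{-2}4^{-|r-s|}.
\]
Hence
\begin{equation}\label{eq:conv}
w_r\le C\sum_sH_s4^{-|r-s|}\qquad(1\le r\le R_*).
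\end{equation}
Summing over $r$ gives the first claim. In particular $w_r\le M$ when $x\ge C_1$.

The step in which the $j$th arm enters level $r$ makes at most
\begin{equation}\label{eq:step}
\tfrac54\,4^r\big(\kappa+q\log^+(M/(4^rj))\big)
\end{equation}
requests. On $E_{R_*}$ we have $4^rj\le w_r$ for $r\le R_*$.

\emph{The number of requests.} Let $h(w)=\int_0^w\log^+(M/v)\,dv$. This function is nondecreasing and subadditive, and $h(w)\le w(1+\log^+(M/w))$. By \eq{eq:step}, level $r$ accounts for at most $\frac54(\kappa w_r+qh(w_r))$ requests. By \eq{eq:conv},
\[
\sum_{r\le R_*}h(w_r)\le C\sum_{r,s}h(H_s4^{-|r-s|})
\le C\sum_sH_s\Big(1+\log\frac M{H_s}\Big)=CH(1+\Ent+\log x).
\]
Since $q\le\kappa$, this gives the bound $n_*$.

\emph{The sum of the gaps.} We have $4^r\Delta_i^2=64z_{i,r-1}^2$. So Lemma~\ref{lem:good}(b) gives
\[
\sum_{i\in P_{r-1}}4^r\Delta_i^2\le128u_{r-1}\le64\cdot4^{-r}w_r.
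\]
Also, $(1+\log y)^2\le4\sqrt y$ for $y\ge1$. Hence
\[
\sum_{j:\,4^rj\le w_r}4^r\Big(1+\log\frac M{4^rj}\Big)^2\le\int_0^{w_r}4\sqrt{M/v}\,dv=8\sqrt{Mw_r}.
\]
Apply \eq{eq:step}, $q\le\kappa$ and the Cauchy--Schwarz inequality. The gaps requested at level $r$ then sum to at most $10\sqrt8\,\kappa\,2^{-r}w_r^{3/4}M^{1/4}$.

Put $y_r=2^r\sqrt{2d/M}$. Since $w_r\le\min\{M,2d4^r\}=M\min\{1,y_r^2\}$, the last bound is at most
\[
40\kappa\sqrt{dM}\,\min\{y_r^{-1},y_r^{1/2}\}.
\]
The numbers $y_r$ double with $r$, so the minima sum to at most $2+(1-2^{-1/2})^{-1}<5.5$. Finally, $\kappa\sqrt{dM}=\sqrt{\kappa dT}$.
\end{proof}

\subsection{Proof of item (3)}

Consider an epoch $T\ge C_3H(\kappa+q\Ent)$, where $C_3\ge C_1$ is a large universal constant. Then $x=T/(\kappa H)\ge C_3$. Let $N=\lceil4n_*\rceil$. For $C_3$ large enough,
\[
N\le5n_*\le5C_2T\Big(\frac1{C_3}+\frac{\log x}x\Big)\le T.
\]
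We use three events.

The first is $E_{R_*}$. By Lemmas~\ref{lem:good} and~\ref{lem:cost} and $q\ge1$, it fails with probability at most $2e^{-\kappa}(C_1/x)^q$.

The second is that at least $n_*$ of the first $N$ signs of the epoch equal $+1$. By Hoeffding's inequality, it fails with probability at most $e^{-N/8}\le e^{-n_*/2}\le e^{-\kappa}x^{-q}$.

For the third, let $S_n$ be the sum of $\sigma_s\ell_{s,I_s}-\Delta_{Q_s}\1\{\sigma_s=+1\}$ over the open rounds $s$ among the first $n$ rounds of the epoch. Each term lies in $[-1,1]$. Its mean given the past is $\frac12(\mu_{i_*}-\agp{p_s,\mu})\le0$. The third event is that $S_n<30\sqrt{\kappa dT}$ for all $n\le N$. Since $1+\Ent\le d$, we have $N\le5C_2\kappa Hd(1+\log x)$. By Lemma~\ref{lem:conc}, this event fails with probability at most
\[
\exp\Big(-\frac{450\kappa dT}N\Big)\le\exp\Big(-\frac{90\kappa x}{C_2(1+\log x)}\Big)\le e^{-\kappa(1+\log x)}\le e^{-\kappa}x^{-q},
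\]
again for $C_3$ large enough.

Suppose that all three events hold, but no arm has entered level $R_*+1$ after the first $N$ rounds of the epoch. After $n\le N$ rounds, $G$ equals $S_n$ plus the gaps of the requests served so far. By Lemma~\ref{lem:cost}, $G<250\sqrt{\kappa dT}$, so all $N$ rounds are open. At least $n_*$ requests have then been served and one more is pending, all in steps entering levels at most $R_*$. This contradicts Lemma~\ref{lem:cost}.

Hence some arm enters level $R_*+1$. Only $i_*$ can ever do so, and it is therefore recommended at the end of the epoch. The recommendation of epoch $T$ is thus wrong with probability at most $4e^{-\kappa}(C_1\kappa H/T)^q$.

Every recommendation in force at a time $s\ge t$ comes from an epoch $T>t/4$. If $t\ge4C_3H(\kappa+q\Ent)$, summing over these epochs gives
\[
\P(\rec_s\ne i_*\text{ for some }s\ge t)\le8e^{-\kappa}(4C_1\kappa H/t)^q\le e^{-\kappa}(32C_1\kappa H/t)^q.
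\]

\subsection{Proof of item (2)}

The rounds in which $J_s$ is played contribute at most $\E\sum_{s\le t}\Delta_{J_s}$. By \eq{eq:half}, this is at most $C\sum_{i\ne i_*}\log(et)/\Delta_i$. It remains to bound the gaps of the pulls made for the race.

Let $\xi_T\in[0,1]$ be the supremum of $\max\{0,U_{i_*}-\mu_{i_*}\}$ over the ideal race of epoch $T$. We split the pulls of a suboptimal arm $i$ in that epoch into two cases.

\paragraph{Case 1: $\Delta_i<4\xi_T$.}
Within one epoch, these pulls cost at most $4T\xi_T\1\{\xi_T>\Delta/4\}$ in total. By Lemma~\ref{lem:good}(a) and $q\ge1$,
\[
\P(\xi_T>2^{-R})\le\frac{2\kappa e^{-\kappa}}T\sum_{r\le R}w_r\le\frac1T\sum_{r\le R}w_r.
\]
Splitting according to $\xi_T\in(2^{-R},2^{1-R}]$, we obtain
\[
\E\big[T\xi_T\1\{\xi_T>\Delta/4\}\big]
\le\sum_{R\ge1:\,2^R<8/\Delta}2^{1-R}\sum_{r\le R}w_r
\le4\sum_{r\ge1:\,2^r<8/\Delta}2^r(1+2u_{r-1})
\le C\sum_{i\ne i_*}\frac1{\Delta_i}.
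\]
The last step uses $\sum_r2^r\min\{1,z_{i,r}^{-4}\}\le C/\Delta_i$. At most $1+\log_2t$ epochs start by time $t$.

\paragraph{Case 2: $\Delta_i\ge4\xi_T$.}
Let $\tau_i$ be the largest $n$ with $\bar X_i(n)\le\mu_i-\Delta_i/4$, or $0$ if there is none. It does not depend on the epoch. By Lemma~\ref{lem:conc}, $\E\tau_i\le\sum_{n\ge1}e^{-n\Delta_i^2/8}\le8/\Delta_i^2$.

If arm $i$ leaves a level $r\ge1$, then $\bar X_i(n_i)-2^{-r}\le\mu_{i_*}+\Delta_i/4$. So either $2^{-r}>\Delta_i/2$ or $4^r\le n_i\le\tau_i$. Every level $r$ that it enters therefore satisfies $4^r\le4(4\Delta_i^{-2}+\tau_i)$. After any pull in Case~2 up to time $t$, the record of arm $i$ thus has length at most
\[
5(4\Delta_i^{-2}+\tau_i)(\kappa+q\log t).
\]
Each pull lengthens the record by one. Hence the same expression bounds the number of Case~2 pulls of arm $i$ over all epochs together. Their expected cost is at most $60(\kappa+q\log t)/\Delta_i$.

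Adding the contributions proves item~(2). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\nu$ be standard. For $i\ne i_*$, let $\nu^i$ be obtained by changing the mean of arm $i$ to $1/2-\Delta_i$. Its gaps are $\Delta_i$ and the numbers $\Delta_j+\Delta_i$ for $j\notin\{i,i_*\}$. So $\nu^i\in\mathcal C(\nu)$ and $H(\nu^i)\le H(\nu)$. Also $\kl(\frac12+\Delta_i,\frac12-\Delta_i)\le22\Delta_i^2$. If $\Err_t\le\delta\le e^{-2}$ on both $\nu$ and $\nu^i$, then Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:flip}
\E_\nu N_i(t)\ge\frac{\kl(1-\delta,\delta)}{22\Delta_i^2}\ge\frac{\log(1/\delta)}{44\Delta_i^2}.
\end{equation}

\subsection{Proof of item (1)}

Summing \eq{eq:flip} over $i$ gives $t\ge H\log(1/\delta)/44\ge H/22$. It therefore suffices to show that $\Ent\le C(1+t/H)$. Label the gaps of $\nu$ as $\Delta_2\le\dots\le\Delta_d$.

\paragraph{A random instance.}
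Let $V_1,\dots,V_d$ be independent and uniform on $(0,1]$. Put
\[
g_j=\Delta_{\min\{d,\,1+\lceil20(d-1)V_j\rceil\}},
\]
and let $\iota$ be an independent uniform arm. Under $\Q$, every arm $j$ is Bernoulli with mean $1/2+g_j$. Under $\P$ the same holds, except that arm $\iota$ has mean $1/2$.

By Lemma~\ref{lem:daniels}, with probability $19/20$ the $k$th smallest of the $V_j$, $j\ne\iota$, is at least $k/(20(d-1))$ for every $k$. The instance under $\P$ then lies in $\mathcal C(\nu)$. Hence $\P(\rec_t\ne\iota)\le0.15$.

Write $N=N_\iota(t)$. Under $\Q$, the arm $\iota$ is independent of the experiment, so $\E_\Q N=t/d$ and $\Q(\rec_t=\iota)=1/d$. For a set $S$ that contains $n_S\ge1$ of the gaps of $\nu$, counted with multiplicity, let $\Q_S=\Q(\,\cdot\mid g_\iota\in S)$. Note that $\Q(g_\iota\in S)\ge n_S/(20d)$.

Below, $r$ ranges over the indices with $H_r>0$. Let $\Q_r$ and $n_r$ correspond to $S=(2^{-r-1},2^{-r}]$, and put $c_r=4^{-r}\E_{\Q_r}N$. Since $H_r\le4^{r+1}n_r$, decomposing $\E_\Q N$ gives
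\begin{equation}\label{eq:budget}
\sum_rH_rc_r\le80t.
\end{equation}

\paragraph{The best arm can be abandoned at each scale.}
Let $S\subset(0,2^{-r}]$. The pair $(\iota,(g_j)_{j\ne\iota})$ has the same law under $\Q_S$ and $\P$. Each pull of $\iota$ contributes at most $\kl(\frac12+g_\iota,\frac12)\le4^{1-r}$ to the relative entropy. The chain rule and convexity have two consequences for the laws of $\iota$, the history and $\rec_t$.

First, $\mathrm{KL}(\Q_r\|\P)\le4c_r$. Second, stop the experiment just before $\iota$ would be pulled more than $b_r:=4^r/200$ times. The stopped laws have relative entropy at most $1/50$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
|\P(B)-\Q_S(B)|\le0.1
\end{equation}
for every event $B\subset\{N\le b_r\}$ determined by $\iota$, the history and $\rec_t$.

Call $r$ \emph{crowded} if at least $200$ gaps of $\nu$ lie in $(0,2^{-r}]$. Fewer than $200$ indices are not crowded. If $r$ is crowded and $S=(0,2^{-r}]$, then $\Q_S(\rec_t=\iota)\le20/n_S\le0.1$. By \eq{eq:tv},
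\[
\P(N\le b_r)\le\P(\rec_t\ne\iota)+\P(\rec_t=\iota,\,N\le b_r)\le0.35,
\]
and a second use of \eq{eq:tv} gives $\Q_r(N\le b_r)\le0.45$. By Markov's inequality, the event
\[
B_r=\{b_r<N\le4c_r4^r\}
\]
thus has $\Q_r(B_r)\ge1/4$. Data processing gives $4c_r\ge\frac14\log(1/\P(B_r))-\log2$, that is, $\P(B_r)\ge e^{-16c_r}/16$.

\paragraph{A Kraft-type inequality.}
Fix the value of $N$. Each $r$ for which $B_r$ occurs satisfies $N4^{-r}>1/200$ and $c_r\ge N4^{-r}/4$. The numbers $N4^{-r}$ form a geometric progression, so
\[
\sum_re^{-c_r}\1\{B_r\}\le\sum_{k\ge0}\exp(-4^k/800)\le C.
\]
Take expectations under $\P$, and add the indices that are not crowded. This gives $\sum_re^{-17c_r}\le C$. Now apply $\pi\log(y/\pi)\le y$ with $\pi=H_r/H$ and $y=e^{-17c_r}$, and sum over $r$. With \eq{eq:budget} we obtain
\[
\Ent\le17\sum_r\frac{H_r}Hc_r+C\le\frac{1360\,t}H+C.
\]

\subsection{Proof of item (2)}

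Let $t\ge eAH(\kappa+q\log d)$. Since every instance has $\Ent\le\log d$, the assumed guarantee applies to $\nu$ and to every $\nu^i$. On all of them, $\Err_t\le\delta:=e^{-\kappa}(A\kappa H/t)^q\le e^{-2}$. Multiplying \eq{eq:flip} by $\Delta_i$ and summing gives the first claim.

For the second, let all gaps equal $\Delta=\sqrt{eA\kappa(d-1)/t}\le1/4$, so that $t=eA\kappa H$. The instances $\nu$ and $\nu^i$ have at most two distinct gaps, so their entropy is at most $\log2$. The guarantee applies and gives $\Err_t\le e^{-\kappa-q}\le e^{-2}$. By \eq{eq:flip},
\[
\Reg_t\ge\frac{(d-1)\kappa}{44\Delta}\ge c\sqrt{\kappa dt/A}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:tsallis}}\label{app:tsallis}

\subsection{Proof of item (1)}

Here $C$ depends only on $\alpha$. We will choose a large integer $K$ and a small $\beta>0$, both depending only on $\alpha$, and then take $d$ large. Put
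\[
\theta=\frac\beta{\sqrt{\log d}},\qquad
\varepsilon=\frac1{\theta\sqrt d},\qquad
t_0=\lfloor d/4\rfloor,\qquad
t_1=\lfloor\theta^2d^{3/2}\rfloor.
\]
Arm $2$ has constant loss $\theta/2$, and arms $3,\dots,d$ have constant loss $1$. The loss of arm $1$ is $\theta$ times a Bernoulli variable, with mean $1/2\pm\varepsilon$ under $\P_\pm$ and mean $1/2$ under $\P_0$.

The best arm is $2$ under $\P_+$ and $1$ under $\P_-$. In both instances one gap equals $d^{-1/2}$ and the others lie in $(1/2,1]$. So $H\le5d$ and $\Ent\le\log2$. Steps 1--3 work under $\P_0$, with $D_s=\hat L_{s,1}-\hat L_{s,2}$.

\paragraph{Step 1: an early deficit.}
For $s\le t_0$, at least $3d/4$ arms have $\hat L_{s,i}=0$. They share the largest sampling probability, so $p_{s,i}\le4/(3d)$ for all $i$. The largest probability is also at least $1/d$. Hence \eq{eq:p} gives $p_{s,1}\ge1/(4d)$ whenever $d/8\le s\le t_0$ and $\hat L_{s,1}\le d/\sqrt{8a}$.

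Let $E$ be the following event about the first $t_0$ rounds: arm $2$ is never pulled, and arm $1$ is pulled exactly $K$ times, each time in a round $s\ge d/8$ and with loss $\theta$. For large $d$ we have $4K\theta d\le d/\sqrt{8a}$. By induction, each of these pulls has probability at least $1/(4d)$ and adds between $3\theta d/4$ and $4\theta d$ to $\hat L_{s,1}$. Therefore
\[
\P_0(E)\ge\binom{\lfloor d/9\rfloor}K(8d)^{-K}(1-3/d)^{d/4}\ge c_K>0,
\]
with $c_K$ independent of $d$. On $E$ we have $\bar D:=D_{t_0+1}\ge3K\theta d/4$. In Steps 2 and 3 we condition on a history of the first $t_0$ rounds that lies in $E$.

\paragraph{Step 2: the importance weights of arm 2.}
Define
\[
F_s=\min_{\lambda<\min_i\hat L_{s,i}}\Big\{\hat L_{s,2}-\lambda+\sum_i\frac s{a(\hat L_{s,i}-\lambda)}\Big\},
\qquad\rho_s=\sum_{i\ge3}p_{s,i}.
\]
By \eq{eq:p} the minimizer is $\lambda_s$, so $F_s\ge Z_{s,2}>0$. Taking $\lambda=-d$ gives $F_{t_0+1}\le Cd$. To bound $F_{s+1}$, take $\lambda=\lambda_s$ and use $(z+y)^{-1}\le z^{-1}-yz^{-2}+y^2z^{-3}$ for $z>0$, $y\ge0$. This gives
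\[
F_{s+1}-F_s\le\hat\ell_{s,2}-\agp{p_s,\hat\ell_s}+\sum_i\frac{a^{-1}+p_{s,i}\hat\ell_{s,i}^2}{Z_{s,i}}.
\]
The conditional mean of $p_{s,i}\hat\ell_{s,i}^2$ is at most $1$. Also $Z_{s,i}^{-1}=\sqrt{ap_{s,i}/s}$ and $\sum_i\sqrt{p_{s,i}}\le2+\sqrt{d\rho_s}$. For $s\le t_1\le d^2$, the conditional mean of $F_{s+1}-F_s$ is therefore at most
\[
-\frac{\rho_s}2+C\,\frac{1+\sqrt{d\rho_s}}{\sqrt s}\le-\frac{\rho_s}4+\frac{Cd}s.
\]

Let $W_s=F_s+\frac14\sum_{t_0<v<s}\rho_v$. For $j\ge1$, the process $W_s+\sum_{v=s}^{2^jt_0}Cd/v$ is a nonnegative supermartingale on $t_0<s\le\min\{2^jt_0,t_1\}$. It starts below $Cjd$. By the maximal inequality, it exceeds $C'2^{j/4}d$ with probability at most $Cj2^{-j/4}/C'$. These bounds are summable in $j$. So there is $C_4$, depending only on $\alpha$, such that with probability at least $3/4$,
\begin{equation}\label{eq:W}
W_s\le C_4d(s/d)^{1/4}
\end{equation}
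for all $t_0<s\le t_1$.

Let $\tau$ be the first $s\in(t_0,t_1]$ at which \eq{eq:W} fails or $|D_s-\bar D|>\bar D/2$. Put $\tau=t_1+1$ if there is none. The event $\{s<\tau\}$ is determined before round $s$.

For $t_0<s<\tau$ we have $D_s>0$, so $p_{s,1}\le p_{s,2}$. If $\rho_s\le1/2$, then $p_{s,2}\ge1/4$. Otherwise we use $1/p_{s,2}\le aF_s^2/s\le Cd(d/s)^{1/2}$. By \eq{eq:W}, at most $C2^{j/4}d$ rounds $s<\tau$ in $(2^{j-1}t_0,2^jt_0]$ have $\rho_s>1/2$. Hence, on every path,
\begin{equation}\label{eq:weights}
\sum_{t_0<s<\tau}\frac1{p_{s,2}}\le4t_1+Cd^2\sum_{j\ge1}2^{-j/4}\le Cd^2.
\end{equation}

\paragraph{Step 3: the deficit persists.}
Arms $1$ and $2$ have equal means under $\P_0$, so $D_s$ is a martingale. For $s<\tau$, \eq{eq:p} shows that its increment has conditional second moment at most
\[
\theta^2\Big(\frac1{p_{s,1}}+\frac1{p_{s,2}}\Big)\le\frac{2\theta^2}{p_{s,1}}\le4\theta^2\Big(\frac1{p_{s,2}}+\frac{aD_s^2}s\Big).
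\]
By \eq{eq:weights}, $\E(D_\tau-\bar D)^2\le C\theta^2(d^2+\bar D^2\log d)$. Thus $|D_\tau-\bar D|>\bar D/2$ has probability at most $C(K^{-2}+\beta^2)$. We fix $K$ and $\beta$ so that this is at most $1/4$. Then $\tau=t_1+1$ with probability at least $1/2$.

For $t_0<s<\tau$, \eq{eq:p} also gives $p_{s,1}\le4s/(a\bar D^2)$. The expected number of pulls of arm $1$ in these rounds is at most $4t_1^2/(a\bar D^2)\le C\theta^2d$. We apply Markov's inequality and remove the conditioning. For $n=K+\lceil4C\theta^2d\rceil$, this gives
\begin{equation}\label{eq:starve}
\P_0(N_1(t_1)\le n)\ge c_K/4.
\end{equation}

\paragraph{Step 4: change of measure.}
Fix $t\le t_1$. By \eq{eq:starve}, one of the events
\[
B_-=\{N_1(t)\le n,\ \rec_t\ne1\},\qquad B_+=\{N_1(t)\le n,\ \rec_t\ne2\}
\]
has $\P_0$-probability at least $c_K/8$. Both are determined by the first $n$ draws from arm $1$ and by randomness whose law is common to the three instances. The Cauchy--Schwarz inequality, applied to the likelihood ratio of these $n$ draws, gives
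\[
\P_0(B_\pm)^2\le\P_\pm(B_\pm)\,(1-4\varepsilon^2)^{-n}.
\]
Since $\varepsilon\to0$ and $n\varepsilon^2$ is bounded in terms of $\alpha$, the last factor is bounded as well. So one of the two instances has $\Err_t\ge c_\alpha$. \qed

\subsection{Proof of item (2)}

Here constants may depend on $\alpha$ and $d$, and $t$ is large. Suppose that the instances differ in arm $1$, with means $\mu_1$ and $\mu_1'$. Let $\P_0$ be the instance in which arm $1$ always has loss $1$ and the other arms are unchanged. On the support of $\P_0$, the likelihood ratio of $\nu$ to $\P_0$ is $\mu_1^{N_1(t)}$, and similarly for $\nu'$. Every recommendation is wrong for $\nu$ or for $\nu'$. So for every $k$,
\begin{equation}\label{eq:two}
\Err_t(\nu)+\Err_t(\nu')\ge\min\{\mu_1,\mu_1'\}^{k+1}\,\P_0(N_1(t)\le k+1).
\end{equation}
It suffices to find $k=O(\log\log t)$ for which the last probability is at least $t^{-2-o(1)}$.

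Let $D_v=\hat L_{v,1}-\min_{i\ne1}\hat L_{v,i}$. When $D_v\ge0$, the arm attaining this minimum has probability at least $1/d$. Hence $D_{v+1}\ge D_v-d$, and \eq{eq:p} gives
\begin{equation}\label{eq:p1}
\sqrt{a/v}\,D_v\le p_{v,1}^{-1/2}\le\sqrt d+\sqrt{a/v}\,D_v.
\end{equation}

\paragraph{Consecutive pulls.}
On the path on which only arm $1$ is pulled, $D_v$ is a deterministic sequence $x_v$, with $x_1=0$ and $x_{v+1}=x_v+1/p_{v,1}$. By \eq{eq:p1},
\[
x_v+\max\{1,ax_v^2/v\}\le x_{v+1}\le C(1+x_v^2).
\]
The lower bound gives $x_v\ge v-1$, then $x_v=\Omega(v^2)$, and then $x_v=\Omega(v^4)$. Thus $x_{v+1}\ge x_v^{3/2}$ for large $v$.

Let $k$ be the least integer with $x:=x_{k+1}\ge\sqrt t\log t$. Then $k=O(\log\log t)$ and $x\le Ct\log^2t$. Arm $1$ is pulled in all of the first $k$ rounds with probability at least $1/\Pi$, where $\Pi=\prod_{v=2}^{k+1}x_v$. Since $x_v^2\le(v/a)x_{v+1}$,
\[
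(\Pi/x)^2=\prod_{v=2}^kx_v^2\le k!\,a^{1-k}\,\Pi,
\qquad\text{so}\qquad\Pi\le k!\,a^{1-k}x^2.
\]

\paragraph{One delayed pull.}
Put $y=\max\{t,\lceil x\rceil\}$ and $s=\lfloor\gamma x^2/y\rfloor$, where $\gamma>0$ is a small constant. For large $t$ we have $k\le s\le\gamma x$ and $s\ge\gamma x^2/(2y)$.

Condition on the first $k$ pulls above. Until arm $1$ is pulled again, every round $v\in(k,2s]$ has $x/2\le D_v\le x$, provided that $\gamma\le1/(4d)$. By \eq{eq:p1}, $p_{v,1}\le8s/(ax^2)$ in these rounds. These bounds sum to at most $16\gamma^2/a\le1/2$. For $v>s$, \eq{eq:p1} also gives $p_{v,1}\ge cs/x^2$. So the next pull of arm $1$ falls in $(s,2s]$ with probability at least $cs^2/(2x^2)$.

That pull raises $D_v$ to at least $ax^2/(8s)\ge ay/(8\gamma)$. For small $\gamma$, the deficit then stays above $ay/(16\gamma)$ through round $y$. By \eq{eq:p1}, a further pull of arm $1$ by round $y$ has probability at most $256\gamma^2/a^3\le1/2$.

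Since $t\le y\le Ct\log^2t$, we conclude that
\[
\P_0(N_1(t)\le k+1)\ge c\,\frac{a^{k-1}}{k!\,x^2}\cdot\frac{s^2}{x^2}\ge c'\,\frac{a^{k-1}}{k!\,y^2}=t^{-2-o(1)}.
\]
Together with \eq{eq:two}, this proves item~(2). \qed

\section{Auxiliary Lemmas}

We collect the standard facts used above.

\begin{Lem}[Maximal inequalities of Hoeffding and Azuma]\label{lem:conc}
Let $\bar X(n)$ be the running mean of i.i.d.\ variables in $[0,1]$ with mean $\mu$. For $y,n_0>0$,
\[
\P(\bar X(n)\ge\mu+y\text{ for some }n\ge n_0)\le e^{-2n_0y^2},
\]
and the same bound holds for the lower tail. If $S_n$ is a supermartingale with $S_0=0$ and increments in $[-1,1]$, then $\P(\max_{n\le N}S_n\ge y)\le e^{-y^2/(2N)}$.
\end{Lem}

\begin{Lem}[{\citealp{kaufmann2016}}]\label{lem:kl}
Let $\nu,\nu'$ be Bernoulli instances that differ only in arm $i$, with means $\mu_i,\mu_i'\in(0,1)$. Every event $B$ determined by the first $t$ rounds and the recommendation satisfies
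\[
\E_\nu[N_i(t)]\,\kl(\mu_i,\mu_i')\ge\kl(\P_\nu(B),\P_{\nu'}(B)).
\]
Moreover, $\kl(1-\delta,\delta)\ge\log(1/(2.4\delta))$.
\end{Lem}

We also use the elementary bounds $p\log(1/p')-\log2\le\kl(p,p')\le(p-p')^2/(p'(1-p'))$.

\begin{Lem}[{\citealp{daniels1945}}]\label{lem:daniels}
Let $V_{(1)}\le\dots\le V_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$, and let $\eta\in(0,1)$. Then $\P(V_{(k)}\ge\eta k/n\text{ for all }k)=1-\eta$.
\end{Lem}

\end{document}
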